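\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\def\col{\mathcal}

\begin{document}

\title{Counting file dialects according to the minimal message
patterns of a mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a one-paragraph proof of the lower bound on the
number of file dialects stated by Robinson, Altman, Lam, and Li.
Their bound is the size of the irredundant cover refined by a minimal
monotonic decomposition of the distribution of message patterns.
We compare both the cover and the dialects with the set of minimal
patterns of positive probability. The argument applies to every
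decomposition, minimal or not.

Their companion theorem, that a greedy procedure always returns a
minimally refined decomposition, is false as stated. We give a
counterexample, determine exactly when the upward form of the
procedure succeeds, and show that changing one rule makes it succeed
on every input.
\end{abstract}

\section{Introduction}

Files that nominally share a format can provoke quite different
messages from the programs that read them. An analyst assembling a
test corpus would like to know how many kinds of file, or
\emph{dialects}, are needed to explain these differences. The
dialects themselves are hidden. Only the frequency of each pattern of
messages is visible.

Robinson, Altman, Lam, and Li \cite{RALL} approach this problem by
writing the frequencies as a sum of monotonic functions on a
partially ordered set. Their main guarantee \cite[Thm.~2]{RALL} is a
lower bound: there are at least as many dialects as there are sets in
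the irredundant cover refined by any minimal irredundant
decomposition of this kind.

\subsection{Contributions}

Theorem \ref{thm:count} in Section \ref{sec:method} proves this bound
in full and removes the hypothesis that the decomposition is minimal.
The argument in \cite{RALL} has two ingredients: a claim that all
minimal decompositions have the same support sets
\cite[Lem.~8]{RALL}, and an induction on covers \cite[Lem.~9]{RALL}.
Our proof needs neither, and it uses no algorithm and no ordering of
decompositions. Since the first ingredient is false (Example
\ref{eg:roots}), the new proof also closes a gap.

Proposition \ref{prop:forced} sharpens the bound by identifying
exactly which message patterns begin a term in every decomposition.
Section \ref{sec:results} applies it to published data.

The Appendix treats the other theorem of \cite{RALL}, which concerns
greedy decompositions. Three corrected versions are proved by a
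single induction in Theorem \ref{thm:greedy}. The lower bound does
not depend on the Appendix.

\subsection{Limitations}

We cannot prove \cite[Thm.~1]{RALL} as printed, because Example
\ref{eg:chain} refutes it. Each of our corrections changes one thing:
the greedy rule, the hypotheses, or the meaning of refinement.

We take \cite[Thm.~2]{RALL} as it is worded, so it counts the sets of
an irredundant \emph{cover}. One might hope to count all the
\emph{terms} of a minimal decomposition instead, as
\cite[Cor.~2]{RALL} does. Example \ref{eg:five} rules this out with a
mixture of five dialects whose minimal decompositions all have at
least six terms.

Our results concern exact probabilities or exact counts. Sampling
error is not addressed.

\subsection{Related work}

The model and the notions of decomposition and refinement are taken
from \cite{RALL}, which contains the only earlier argument for the
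bound that we know. The observation that a minimal pattern of
positive probability must begin a term appears in essence as one case
in the proof of \cite[Lem.~8]{RALL}. What we add is that this case
alone yields the theorem. The first step of our induction in the
Appendix likewise comes from the proof of \cite[Thm.~1]{RALL}.

Bounding the number of mixture components by examining the support is
an established technique; see Mont\'ufar \cite[Lem.~4]{Montufar}.
Baryshnikov and Ghrist \cite{BG} use forced modes and greedy
subtraction to decompose densities on trees. For graphs, Magee and
Wang \cite[proof of Lem.~3.2]{MW} use the fact that a vertex
outweighing all its neighbors together must be a root. One direction
of Proposition \ref{prop:forced} is the analogue of that fact for
partial orders. An inequality of similar shape, summed over an
unspecified set of roots, occurs in the proof of \cite[Lem.~8]{RALL}.

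\section{Statistical model of dialects}
\label{sec:model}

Fix a finite set $K$ of messages. A \emph{message pattern} is a
subset $x\subseteq K$. Files in a dialect $A$ always produce a set
$R_A$ of \emph{required messages}, and produce each other message $k$
independently with probability $p_{A,k}<1/2$. Thus $\Pr(x|A)=0$
unless $x\supseteq R_A$, in which case
\begin{equation}
  \label{eq:dialect}
  \Pr(x|A)=\prod_{k\in x\setminus R_A}p_{A,k}
           \prod_{k\in K\setminus x}(1-p_{A,k}).
\end{equation}
The dialects partition the files, so the joint distribution is
\begin{equation}
  \label{eq:mixture}
  f(x)=\sum_A \Pr(A)\Pr(x|A).
\end{equation}

\subsection{Mixtures as monotonic decompositions}

Throughout, $(P,\le)$ is a finite partially ordered set. We write
$U_y=\{x: x\ge y\}$, $[y,x]=\{z: y\le z\le x\}$, and
$\supp f=\{x: f(x)>0\}$. The indicator function of $\{x\}$ is
$\delta_x$. ``Decreasing'' always allows equality.

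\begin{definition}
A \emph{term} with \emph{root} $y$ is a function $t:P\to[0,\infty)$
that is positive at $y$, decreasing on $U_y$, and zero outside $U_y$.
Its \emph{support set} is $U_y$, which may be larger than $\supp t$.
A \emph{decomposition} of $f:P\to[0,\infty)$ is a finite multiset of
terms whose sum is $f$.
\end{definition}

These are the irredundant monotonic decompositions of \cite{RALL}.
There a summand is written $1_{U_y}g$, with $g\ge0$ decreasing on
$P$. Any nonzero product of that form is a term, and any term $t$ has
that form with $g(x)=\max_{z\ge x}t(z)$. We discard zero summands and
ignore the values of $g$ outside $U_y$.

\begin{lemma}
\label{lem:model}
Let $f$ be given by Equation \eqref{eq:mixture}, and let $P$ be
ordered by inclusion with $\supp f\subseteq P\subseteq 2^K$. Then $f$
has a decomposition with one term for each dialect of positive
probability.
\end{lemma}
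\begin{proof}
The summand of such a dialect $A$ is positive at $R_A$ and zero
outside $U_{R_A}$. Adding a message $k$ to a pattern containing $R_A$
multiplies it by $p_{A,k}/(1-p_{A,k})<1$.
\end{proof}

\section{Results on CSV data}
\label{sec:results}

Proposition \ref{prop:forced} below supplies a test that can be
carried out by hand. In $P=2^K$, a pattern is a root of every
decomposition when its count exceeds the total count of the patterns
obtained from it by deleting one message.

The CSV patterns with at least five files are listed in
\cite[Table~I]{RALL}, so each unlisted pattern has at most four. This
gives the bounds in Table \ref{tab:csv}. All $11$ patterns shown are
among the $14$ candidate dialects of \cite[Table~II]{RALL}. These
candidates therefore appear in every decomposition of the observed
counts, whichever algorithm produces it.

\begin{table}[h]
\centering
\caption{CSV patterns that are roots of every decomposition}
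\label{tab:csv}
\begin{tabular}{|l|r|r|}
\hline
Message pattern & File count & Upper bound on total\\
 & & after one deletion\\
\hline
{\tt ASCII} & 29 & 4\\
{\tt , ASCII} & 1417 & 33\\
{\tt TAB ASCII} & 51 & 33\\
{\tt ; ASCII} & 45 & 33\\
{\tt , UTF-8} & 119 & 8\\
{\tt , " UTF-8} & 196 & 127\\
{\tt , ISO-8859-1} & 18 & 8\\
{\tt , " ISO-8859-1} & 156 & 26\\
{\tt TAB ISO-8859-1} & 48 & 8\\
{\tt ; ISO-8859-1} & 55 & 8\\
{\tt , " WINDOWS-1252} & 64 & 14\\
\hline
\end{tabular}
\end{table}

\section{Detailed methodology}
\label{sec:method}

\subsection{Bounding the number of dialects}

\begin{definition}
Let $X$ be the union of the support sets of a decomposition $D$. An
\emph{irredundant cover refined by $D$} is a family $\col{V}$ of
subsets of $X$ such that
\begin{enumerate}
\item each support set of $D$ lies in a member of $\col{V}$, so that
  $\col{V}$ covers $X$, and
\item no proper subfamily of $\col{V}$ covers $X$.
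\end{enumerate}
\end{definition}

The members of $\col{V}$ need not be support sets, or open in any
topology. When $P$ consists of the patterns that actually occur,
$X=P$. The last assertion of the following theorem, restricted to
minimal $D$, is \cite[Thm.~2]{RALL}.

\begin{theorem}
\label{thm:count}
Let $D$ and $E$ be any decompositions of $f:P\to[0,\infty)$, let
$\col{V}$ be an irredundant cover refined by $D$, and let $M$ be the
set of minimal elements of $\supp f$. Then
\begin{equation*}
  \#\col{V}\le\#M\le\#E.
\end{equation*}
In particular, if $f$ is the joint distribution \eqref{eq:mixture},
then there are at least $\#\col{V}$ dialects.
\end{theorem}
\begin{proof}
In any decomposition of $f$, all roots lie in $\supp f$. For
$m\in M$, some term is positive at $m$; its root is at most $m$, and
so equals $m$ by minimality. Hence every $m\in M$ is a root of $E$,
which gives $\#M\le\#E$. Every $m\in M$ is also a root of $D$, so we
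may choose $V_m\in\col{V}$ containing $U_m$. Each root of $D$ lies
above some element of $M$, so
\begin{equation*}
  X\subseteq\bigcup_{m\in M}U_m\subseteq\bigcup_{m\in M}V_m.
\end{equation*}
Irredundancy forces $\col{V}=\{V_m: m\in M\}$, which gives
$\#\col{V}\le\#M$. For the last assertion, take $E$ from Lemma
\ref{lem:model}.
\end{proof}

\begin{remark}
The proof also justifies speaking of \emph{the} irredundant cover by
support sets. If $V_m$ is a support set $U_y$ of $D$, then $y\le m$,
and so $y=m$. The only candidate is therefore $\{U_m: m\in M\}$. This
family is irredundant, because $U_m$ is its only member containing
$m$. It does not depend on $D$ and has exactly $\#M$ members.
\end{remark}

\subsection{The roots shared by all decompositions}

Elements outside $M$ can also be unavoidable as roots. Let $L(y)$ be
the set of maximal elements of $\{z\in P: z<y\}$.

\begin{proposition}
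\label{prop:forced}
An element $y$ is a root of every decomposition of $f$ if and only if
\begin{equation}
  \label{eq:forced}
  f(y)>\sum_{z\in L(y)}f(z).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $y$ is not a root of a decomposition $D$. If $t\in D$ is
positive at $y$, then its root is at most some $z\in L(y)$, and
$t(y)\le t(z)$. Thus $t(y)\le\sum_{z\in L(y)}t(z)$ for all $t\in D$.
Summing over $D$ shows that \eqref{eq:forced} fails.

Conversely, if \eqref{eq:forced} fails, write
$f(y)=\lambda\sum_{z\in L(y)}f(z)$ with $0\le\lambda\le1$. For
$z\in L(y)\cap\supp f$, the function
$f(z)(\delta_z+\lambda\delta_y)$ is a term with root $z$, since
nothing lies strictly between $z$ and $y$. Add the terms
$f(x)\delta_x$ for all $x\in\supp f$ outside $L(y)\cup\{y\}$. The
result is a decomposition of $f$ with no root at $y$.
\end{proof}

By Lemma \ref{lem:model}, the number of solutions of
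\eqref{eq:forced} is a lower bound on the number of dialects. Every
element of $M$ is a solution, so this bound is at least as strong as
Theorem \ref{thm:count}.

\section{Conclusion}

The dialect bound of \cite{RALL} follows from two facts about minimal
message patterns: each needs a dialect of its own, and one covering
set for each is enough to cover everything. An analyst can therefore
obtain the bound without computing a decomposition, and can improve
it by comparing each count with those immediately below it.

\section{Appendix}

Section \ref{sec:greedy} refutes and then repairs
\cite[Thm.~1]{RALL}. Section \ref{sec:terms} explains why Theorem
\ref{thm:count} cannot be extended to count the terms of a minimal
decomposition.

\subsection{The minimality of greedy decompositions}
\label{sec:greedy}

\begin{definition}
Let $D$ and $E$ be decompositions of $f$. We say that $D$
\emph{refines} $E$ if each term of $D$ is pointwise at most some term
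of $E$. It \emph{splits} $E$ if its terms can be partitioned into
groups whose sums are the terms of $E$. A decomposition is
\emph{minimally refined}, or \emph{minimal}, if it refines no other
decomposition.
\end{definition}

Refinement and minimality are as in \cite{RALL}. The inclusion of
support sets required there is automatic, because $t\le s$ makes $s$
positive at the root of $t$. Since refinement is only a preorder,
minimality could also be read more leniently. Call $D$ \emph{weakly
minimal} if every decomposition that $D$ refines also refines $D$.
Our counterexamples apply to both readings.

The procedure of \cite[Prop.~3]{RALL} repeatedly subtracts from the
current residual the largest decreasing function on some $U_y$ that
fits beneath it. It takes $y$ minimal among the elements where the
residual exceeds its value at a smaller element, and finally
distributes what remains among the minimal elements of $P$. The proof
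of \cite[Thm.~1]{RALL} performs the subtractions upward from the
minimal elements instead. The theorem claims that the output is
minimal.

\begin{example}
\label{eg:chain}
On the chain $a<b<c<d$, let $f=(0,1,2,3)$. Both forms of the
procedure return
\begin{equation*}
  D:\quad(0,1,1,1)+(0,0,1,1)+(0,0,0,1).
\end{equation*}
Every term of $D$ is at most the first term of
\begin{equation*}
  E:\quad(0,1,1,1)+(0,0,1,0)+(0,0,0,2),
\end{equation*}
so $D$ refines $E$. No term of $D$ takes the value $2$, so $E$ does
not refine $D$. Hence $D$ is not even weakly minimal. If the zero
summand at $a$ is retained in $D$, include it in $E$ as well.
\end{example}

The difficulty is that a later term can fit beneath an earlier one.
To isolate it, set $r_1=f$ and repeat the following steps while
$r_i\ne0$.
\begin{enumerate}
\item Choose a minimal element $y_i$ of $\supp r_i$.
\item Let $t_i$ vanish outside $U_{y_i}$. For $x\ge y_i$, use one of
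  these rules, the same one for all $i$:
  \begin{itemize}
  \item \emph{Original rule:} $t_i(x)=\min\{r_i(z): z\in[y_i,x]\}$.
  \item \emph{Disjoint rule:} $t_i(x)=r_i(x)$ if $r_i$ is decreasing
    on $[y_i,x]$, and $t_i(x)=0$ otherwise.
  \end{itemize}
\item Set $r_{i+1}=r_i-t_i$.
\end{enumerate}
The original rule gives the upward procedure of \cite{RALL}.

Under either rule, $t_i$ is decreasing on $U_{y_i}$, because
$[y_i,z]\subseteq[y_i,x]$ when $y_i\le z\le x$. Also
$0\le t_i\le r_i$ and $t_i(y_i)=r_i(y_i)>0$. The support of the
residual thus shrinks at each step, and the process ends with a
decomposition $D=\{t_1,\dotsc,t_N\}$. Under the disjoint rule,
$r_{i+1}$ vanishes wherever $t_i$ is positive, so the sets
$\supp t_i$ partition $\supp f$.

\begin{theorem}
\label{thm:greedy}
For every $f:P\to[0,\infty)$ and all choices of the $y_i$, the
following hold.
\begin{enumerate}
\item[(a)] Under the disjoint rule, $D$ is minimally refined.
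\item[(b)] Under the original rule, $D$ is minimally refined if and
  only if there are no $i\ne j$ with $t_i\le t_j$.
\item[(c)] Under the original rule, $D$ splits no other
  decomposition.
\end{enumerate}
\end{theorem}
\begin{proof}
If $t_i\le t_j$ with $i\ne j$, then replacing $t_i$ by two copies of
$t_i/2$ gives a different decomposition that $D$ refines. This proves
necessity in (b). For the rest of (b), assume there is no such pair.

Suppose that $D$ refines $E$, or in case (c) that $D$ splits $E$.
Regard repeated terms of $E$ as distinct members. For each $i$,
choose a member $s_i\ge t_i$ of $E$; in case (c), choose the one
corresponding to the group of $t_i$. We show by induction that the
$s_i$ are distinct members and that $s_i=t_i$. They then sum to $f$,
so $E=D$.

Assume this for all $j<i$. The member $s_i$ cannot be an earlier
$s_j$. In cases (a) and (b), that would give $t_i\le t_j$, contrary
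to disjointness or to our assumption. In case (c), a group that
contains $t_j$ and sums to $t_j$ contains nothing else. Therefore
\begin{equation*}
  t_i\le s_i\le f-\sum_{j<i}s_j=r_i.
\end{equation*}
The root of $s_i$ is at most $y_i$ and lies in $\supp r_i$, so it is
$y_i$. It remains to show that $s_i(x)\le t_i(x)$ for $x\ge y_i$.
\begin{itemize}
\item Original rule: for each $z\in[y_i,x]$ we have
  $s_i(x)\le s_i(z)\le r_i(z)$. Take the minimum over $z$.
\item Disjoint rule: at each $z\in\supp f$, some $t_k$ takes the
  whole value $f(z)$. Then so does $s_k$, and all other members of
  $E$ vanish at $z$. Thus every member of $E$ equals $f$ wherever it
  is positive. If $s_i(x)>0$, then $s_i$ is positive on $[y_i,x]$,
  and $s_i\le r_i\le f$ gives $s_i=r_i$ there. Hence $r_i$ is
  decreasing on $[y_i,x]$, and $t_i(x)=r_i(x)=s_i(x)$. \qedhere
\end{itemize}
\end{proof}

Part (a) recovers the full conclusion of \cite[Thm.~1]{RALL}, with
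its own definition of refinement, for the modified procedure. It also
assigns each occurring message pattern to a single candidate dialect.

\begin{remark}
Working upward matters in (b) and (c). Let $a$ and $b$ be
incomparable elements below $c$, with $f(a)=0$ and $f(b)=f(c)=1$. The
procedure of \cite[Prop.~3]{RALL} starts at $c$ and returns
$\{\delta_c,\delta_b\}$, although $f$ is itself a term.
\end{remark}

\subsection{The number of terms in a minimal decomposition}
\label{sec:terms}

Both examples below come from the model of Section \ref{sec:model},
with $P=2^K$ and probabilities scaled to integers. The first shows
that minimal decompositions can differ in their support sets and in
their size, contrary to \cite[Lem.~8]{RALL}.

\begin{example}
\label{eg:roots}
Let $K=\{1,2,3\}$, abbreviate $\{1,2\}$ as $12$ and so on, and put
\begin{equation*}
  f=(4\delta_2+2\delta_{12}+2\delta_{23}+\delta_{123})+2\delta_1.
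\end{equation*}
Then $f/11$ is a mixture of two dialects. One requires message $2$
and produces each other message with probability $1/3$. The other
produces only message $1$. Started at $2$, the disjoint rule returns
the two terms displayed. Started at $1$, it returns the three terms
\begin{equation*}
  (2\delta_1+2\delta_{12})+(4\delta_2+2\delta_{23})+\delta_{123}.
\end{equation*}
Both decompositions are minimal by Theorem \ref{thm:greedy}(a).
\end{example}

The second shows that even the smallest minimal decomposition can
overcount the dialects, contrary to \cite[Cor.~2]{RALL}.

\begin{example}
\label{eg:five}
Let $K=\{1,2,3,4\}$. For each $i\in K$, take a dialect of weight
$125$ that requires $i$ and produces each other message with
probability $2/5$. Add a fifth dialect of weight $27$ that produces
no messages. On patterns of size $0,1,2,3,4$, the mixture $f$ takes
the values
\begin{equation*}
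  27,\quad27,\quad36,\quad36,\quad32.
\end{equation*}

Let $D$ be a decomposition with at most five terms. The empty pattern
is a root. If $\{j\}$ is not a root, then each pair $\{i,j\}$ is one.
Otherwise all terms positive at $\{i,j\}$ would have root $\emptyset$
or $\{i\}$, giving $36\le27$. So if one, two, three, or four
singletons fail to be roots, there are at least $7$, $8$, $8$, or $7$
roots respectively. The roots of $D$ must therefore be $\emptyset$
and the four singletons.

Every term of $D$ is consequently at most $27$, so $D$ refines
\begin{equation*}
  E:\quad 27\cdot1_P+\sum_{\#x\ge2}(f(x)-27)\,\delta_x.
\end{equation*}
If $E$ refined $D$, the term of $D$ rooted at $\emptyset$ would be at
least $27$ at $\{1\}$, leaving nothing for the term rooted there.
Thus $D$ is not weakly minimal. Minimal decompositions of $f$ exist
by Theorem \ref{thm:greedy}(a), and all of them have at least six
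terms.
\end{example}

\end{document}
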